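\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Variable orders that need no convexity]{Variable fractional orders for which coercive variational problems need no convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We construct a uniformly dense set of continuous orders $\alpha:[0,1]\to(0,1)$ for which Tonelli's existence theorem holds without convexity. The Lagrangian may depend on $t$, on $y$, on the left Caputo derivative $v$ of $y$ of order $\alpha(t)$, and on a fractional integral of $y$. If it is lower semicontinuous and bounded below by $c|v|^p-C$, with $c>0$ and $p>1$, then a minimizer exists in the energy closure of the admissible functions. The reason is that bounded sequences of Caputo derivatives have almost everywhere convergent subsequences. The underlying property, which we call rigidity, never holds for a log-H\"older order. A set $S\subset(0,1)$ contains the values of some measurable rigid order if and only if it contains a strictly increasing sequence.
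\end{abstract}

\maketitle

\section{Introduction}

Fractional integrals and derivatives whose order changes from point to point go back to Samko and Ross \cite{Samko,SR}. They are used to model materials and flows whose memory evolves in time \cite{Coimbra,LH}. In general the derivative no longer inverts the integral, although for regular orders an approximate inverse is available \cite{Samko,Zheng}. For measurable orders, boundedness and compactness of the integral are studied in \cite{LL}. Lower bounds for the derivative are more delicate. For symmetric operators, Foondun \cite{Foondun} has shown that $L_p$--$L_\infty$ estimates cannot hold uniformly even over smooth orders.

Fractional derivatives entered the calculus of variations through the work of Riewe \cite{Riewe}. Variable orders were brought in by Atanackovic and Pilipovic \cite{AP} and by Odzijewicz, Malinowska and Torres \cite{OMT}. The latter obtained the Euler--Lagrange equation for Lagrangians containing a Caputo derivative and a Riemann--Liouville integral, both of variable order. That equation presupposes a minimizer. The existence question, raised in \cite{OMT2}, was answered by Bourdin, Odzijewicz and Torres \cite{BOT} under convexity assumptions and coercivity in the classical derivative; see \cite{Bourdin} for coercivity in a derivative of constant fractional order. Convexity in the highest derivative is the standard hypothesis of the direct method \cite{Dacorogna}, and nonlocality alone does not remove it. For the Riesz fractional gradient and its finite-horizon version, weak lower semicontinuity requires quasiconvexity wherever the unknown is free to vary \cite{CKS,KS}. Existence without convexity is known for double integrals that are coercive in a fractional Sobolev space \cite{BM}, but there the integrand involves only values of the unknown.

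Here we show that a suitable variable order removes the need for convexity altogether. We consider the problem of \cite{OMT} with a Caputo order depending on $t$ only and with no classical derivative in the Lagrangian:
\begin{equation}\label{eq:J}
\mathcal{J}[y]=\int_0^1F\bigl(t,y(t),D^{\alpha}y(t),I^{\beta}y(t)\bigr)\,dt\longrightarrow\min,
\qquad y(0)=x_0,\quad y(1)=x_1 .
\end{equation}
Every continuous order, for instance the constant $1/2$, has arbitrarily small continuous perturbations of the form
\[
\alpha(t)=\alpha_0(t)+\sum_{k\ge1}\delta_k\cos(2\pi N_kt)
\]
for which every $L_1$-bounded sequence $D^\alpha y_n$ has an almost everywhere convergent subsequence (Theorem~\ref{thm:cont}). One such order serves simultaneously for all lower semicontinuous Lagrangians with $F(t,y,v,w)\ge c|v|^p-C$, $p>1$, scalar or vectorial. Whenever the infimum is finite, \eqref{eq:J} has a minimizer in the energy closure of the admissible functions, and minimizing sequences have strongly convergent subsequences (Theorem~\ref{thm:exist}). In particular, the Bolza functional
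\begin{equation}\label{eq:Bolza}
\mathcal{J}_B[y]=\int_0^1\Bigl(\bigl((D^\alpha y)^2-1\bigr)^2+y^2\Bigr)dt,\qquad y(0)=y(1)=0,
\end{equation}
has a positive minimum. Subspaces of $L_1$ whose unit ball is compact in measure are familiar in Banach space theory \cite{GKL}. We know of no earlier example in which the range of a fractional derivative has such a compactness property.

We also locate the phenomenon. It does not occur for log-H\"older orders (Theorem~\ref{thm:log}). Among measurable orders with values in a given set $S$, it occurs exactly when $S$ contains a strictly increasing sequence. For all other sets, however irregular the order is, the infimum of \eqref{eq:Bolza} is zero and a fractional fundamental lemma holds (Theorem~\ref{thm:sets}). Our continuous examples are very rough, and we do not determine their best possible modulus of continuity.

Notation and two auxiliary facts are collected in \S\ref{sec:prelim}. The theorems are stated and proved in \S\ref{sec:main}. In \S\ref{sec:ex} they are applied to \eqref{eq:Bolza} and to the type of Euler--Lagrange equation met in the first example of \cite{OMT}.

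\section{Preliminaries}\label{sec:prelim}

Functions on $[0,1]$ are extended by zero to $t<0$, and $\|\cdot\|_p$ is the norm of $L_p=L_p[0,1]$. For $\gamma>0$ let $\phi_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$ if $t>0$, and $\phi_\gamma(t)=0$ otherwise. Put
\[
X=\{y\in C^1[0,1]:y(0)=0\},\qquad I^\gamma f=\phi_\gamma*f,\qquad D^sy=I^{1-s}y'\quad(0\le s<1).
\]
We use the following standard facts \cite{SKM}. The operators $I^\gamma$ are injective and form a semigroup that is strongly continuous on $L_1$. For $0<\gamma\le1$ one has $\|\phi_\gamma\|_1\le2$, and $I^\gamma$ is compact on $L_1$ and from $L_p$ to $C[0,1]$ when $p\gamma>1$. If $y\in X$, then $D^0y=y$, $D^ry=I^{s-r}D^sy$ for $r<s$, and $D^sy(t)$ is bounded and continuous on $(-\infty,1]\times[0,1)$.

\begin{defn}[Operators of variable order]
An \emph{order} is a measurable function $\alpha:[0,1]\to(0,1)$. The left Caputo derivative of order $\alpha$ is $D^\alpha y(t)=(D^sy)(t)|_{s=\alpha(t)}$. For measurable $\beta:[0,1]^2\to(0,1)$, the left and right Riemann--Liouville integrals are
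\[
I^\beta f(t)=\int_0^t\phi_{\beta(t,\tau)}(t-\tau)f(\tau)\,d\tau,\qquad
I_-^\beta f(t)=\int_t^1\phi_{\beta(\tau,t)}(\tau-t)f(\tau)\,d\tau .
\]
A function of one variable is read as $\beta(t,\tau)=\beta(t)$. Thus $D^\alpha y=I^{1-\alpha}y'$. The right Riemann--Liouville derivative is $D_-^\alpha=-\frac{d}{dt}I_-^{1-\alpha}$.
\end{defn}

\begin{defn}[Rigid order]
An order $\alpha$ is \emph{rigid} if every sequence $y_n\in X$ with $\sup_n\|D^\alpha y_n\|_1<\infty$ has the following two properties:
\begin{itemize}
\item[(R1)] a subsequence of $(y_n)$ converges in $L_1$;
\item[(R2)] if $y_n\to0$ in $L_1$, then $D^\alpha y_n\to0$ in measure.
\end{itemize}
\end{defn}

If $\alpha$ is rigid, then $D^\alpha y_n$ converges in measure along the subsequence in (R1). Indeed, (R2) applied to differences shows that it is Cauchy in measure.

Fix $\kappa\in C_c^\infty(1/2,1)$ with $\kappa\ge0$ and $\int\kappa=1$. Let $\kappa_n(t)=n\kappa(nt)$ and $P_ny=\kappa_n*y$. The operator $P_n$ is compact on $L_1$, maps $L_1$ into $X$, and commutes on $X$ with each $D^s$. Moreover,
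\begin{equation}\label{eq:smooth}
|D^sP_ny(t)|\le2\sup|\kappa_n'|\,\|y\|_1\qquad(0\le s<1,\ 0\le t\le1).
\end{equation}

The next theorem handles the last argument of the Lagrangian.

\begin{thm}[{\cite[Theorem 3.1]{OMT}}]\label{thm:OMT}
If $\inf\beta>0$, then $I^\beta$ is bounded on $L_1$.
\end{thm}

In \S\ref{sub:not} we need Luchko's extremum principle \cite{Luchko} for functions with a merely bounded fractional derivative. For $v\in L_\infty$ let $v^*(t)$ be the limit, as $r\downarrow0$, of the essential supremum of $v$ on $[0,1]\cap(t-r,t+r)$. The function $v^*$ is upper semicontinuous.

\begin{lem}\label{lem:max}
Let $0<\gamma<1$ and $v\in L_\infty$. If $u=I^\gamma v$ attains a positive maximum over $[0,1]$ at $t_0$, then $v^*(t_0)\ge u(t_0)/\Gamma(1-\gamma)$.
\end{lem}

\begin{proof}
For $z\in X$, integration by parts gives
\[
\Gamma(1-\gamma)D^\gamma z(t)=\frac{z(t)}{t^\gamma}+\gamma\int_0^t\frac{z(t)-z(\tau)}{(t-\tau)^{1+\gamma}}\,d\tau .
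\]
At a positive maximum the right side is at least $z(t)$. Apply this to $z_n(t)=P_nu(t)-\varepsilon t(t-t_0)^2$. These functions converge uniformly to a function whose only maximum point is $t_0$, so their maximum points $t_n$ tend to $t_0$. We have $D^\gamma z_n=P_nv+O(\varepsilon)$ and $\limsup P_nv(t_n)\le v^*(t_0)$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Main results}\label{sec:main}

We begin in \S\ref{sub:count} with discontinuous rigid orders, for which the mechanism is easy to see. Continuous rigid orders are constructed in \S\ref{sub:cont}. In \S\ref{sub:not} we give two obstructions to rigidity and characterize the sets of values that allow it. The variational problem is solved in \S\ref{sub:var}.

\subsection{Rigid orders with countably many values}\label{sub:count}

A function is controlled by its values on a finely distributed set, up to a small multiple of a higher derivative. If the order takes an increasing sequence of values, each on such a set, this observation can be iterated indefinitely.

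\begin{thm}\label{thm:count}
Let $0<s_1<s_2<\dots<1$. There is a rigid order $\alpha$ with values in $\{s_1,s_2,\dots\}$ such that
\begin{equation}\label{eq:count}
\|D^{s_k}y\|_p\le2\cdot4^k\|D^\alpha y\|_p\qquad(y\in X,\ k\ge1,\ 1\le p\le\infty).
\end{equation}
\end{thm}

\begin{proof}
Let $A_N$ denote averaging over the intervals $[i/N,(i+1)/N)$. By compactness, the norm of $(1-A_N)I^\gamma$ on $L_1$ and on $L_\infty$ tends to zero as $N\to\infty$. By interpolation we can therefore choose integers $N_k$, each dividing the next, such that $(1-A_{N_k})I^{s_{k+1}-s_k}$ has norm at most $4^{-k}/8$ on every $L_p$.

Let $B_k$ be the set of $t\in[0,1]$ for which the fractional part of $N_kt$ is less than $4^{1-k}$, and let $E_k=B_k\setminus\bigcup_{j>k}B_j$. The sets $E_k$ are disjoint and cover $[0,1]$ up to a null set. Put $\alpha=s_k$ on $E_k$ and $\alpha=s_1$ on that null set. In each interval $[i/N_k,(i+1)/N_k)$ the relative measure of $E_k$ is at least $4^{1-k}-\sum_{j>k}4^{1-j}\ge2\cdot4^{-k}$. Hence $\|A_{N_k}u\|_p\le\frac12 4^k\|A_{N_k}u\|_{L_p(E_k)}$, and so
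\[
\|u\|_p\le4^k\bigl(\|u\|_{L_p(E_k)}+\|u-A_{N_k}u\|_p\bigr).
\]
Taking $u=D^{s_k}y=I^{s_{k+1}-s_k}D^{s_{k+1}}y$, we obtain
\[
\|D^{s_k}y\|_p\le4^k\|D^\alpha y\|_p+\tfrac18\|D^{s_{k+1}}y\|_p .
\]
Since $\|D^{s_j}y\|_p\le2\|y'\|_\infty$ for all $j$, iteration gives \eqref{eq:count}.

Suppose that $D^\alpha y_n$ is bounded in $L_1$. By \eqref{eq:count} and compactness of $I^\gamma$, the sequences $y_n$ and $D^{s_k}y_n$ are relatively compact in $L_1$. If $y_n\to0$, every cluster point of $D^{s_k}y_n$ is annihilated by $I^{s_k}$ and is therefore zero. Thus $D^\alpha y_n\to0$ in $L_1(E_k)$ for each $k$, which gives (R2).
\end{proof}

\subsection{Continuous rigid orders}\label{sub:cont}

A continuous order cannot take values above a fixed level on every small interval unless it stays at or above that level. So the preceding argument is not available. We replace it by a construction in which the available range of orders shrinks as the scale decreases.

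\begin{thm}\label{thm:cont}
Let $\alpha_0\in C^\infty[0,1]$ and $\sigma_0>0$ satisfy $\sigma_0<\alpha_0<1-\sigma_0$. Put
\[
\sigma_k=\frac{8\sigma_0}{k+8},\qquad\delta_k=\sigma_{k-1}-\sigma_k,\qquad s_*=\min_{[0,1]}\alpha_0-\sigma_0 .
\]
If each integer $N_k$ exceeds a bound determined by $\alpha_0,\sigma_0,N_1,\dots,N_{k-1}$, then the continuous order
\begin{equation}\label{eq:alpha}
\alpha(t)=\alpha_0(t)+\sum_{k=1}^\infty\delta_k\cos(2\pi N_kt)
\end{equation}
is rigid, and there is a constant $C$ such that
\begin{equation}\label{eq:coercive}
\|D^{s_*}y\|_p\le C\|D^\alpha y\|_p\qquad(y\in X,\ 1\le p\le\infty).
\end{equation}
Since $|\alpha-\alpha_0|\le\sigma_0$, such orders are uniformly dense among continuous orders.
\end{thm}

The proof needs some notation and four lemmas. Extend $\alpha_0$ smoothly to $\R$, keeping the strict bounds, and let $\alpha_k$ be the partial sum of \eqref{eq:alpha} with $k$ cosines. Note that $\sum_{j>k}\delta_j=\sigma_k$ and $\delta_{k+1}=\sigma_k/(k+9)$.

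Let $\rho_k$ be the probability density of $\sum_{j>k}\delta_j\cos(2\pi U_j)$, where the $U_j$ are independent and uniform on $[0,1]$. Its Fourier transform is the product of Bessel functions $\prod_{j>k}J_0(\delta_j\xi)$, which decays faster than any power. Hence $\rho_k$ exists and belongs to $C^\infty(\R)$. Its support is $[-\sigma_k,\sigma_k]$, and
\begin{equation}\label{eq:rho}
\rho_k(z)=\int_0^1\rho_{k+1}(z-\delta_{k+1}\cos2\pi x)\,dx .
\end{equation}
This identity and the description of the supports show that $\rho_k>0$ on $(-\sigma_k,\sigma_k)$. The functions $\rho_k$ do not depend on the $N_j$.

The open sets
\[
\Omega_k=\{(t,s):|t|<1,\ |s-\alpha_k(t)|<\sigma_k\}\subset(-1,1)\times(0,1)
\]
decrease with $k$. For $G\in C_c^\infty(\Omega_k)$ and $y\in X$ put
\[
\Lambda_k(G,y)=\iint D^sy(t)\,G(t,s)\,\rho_k(s-\alpha_k(t))\,ds\,dt .
\]
A family in $C_c^\infty(\Omega_k)$ is called \emph{bounded} if its members are supported in one compact subset of $\Omega_k$ and their derivatives of each order are uniformly bounded.

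The main step transfers $\Lambda_k$ to $\Lambda_{k+1}$ with almost no increase in the size of $G$. This produces errors at frequencies near $N_{k+1}$. We cancel them by using small amounts of slightly higher orders, which is possible because of the following lemma. The polynomial in its proof is the maximally flat filter known from wavelet theory \cite[Chapter 6]{Daubechies}. Complex powers are principal values.

\begin{lem}\label{lem:filter}
For each $\mu\in(0,1/2)$ there is $\lambda\in(0,1)$ with the following property. For all large $N$ there is a finite sum $q(\xi)=1+\sum_jd_j(i\xi)^{h_j}$, with $d_j\in\R$ and $\mu\le h_j\le2\mu$, such that
\[
\sum_j|d_j|\le9N^{-\mu/2},\qquad|q(\xi)|\le N^{-2}\quad\text{for }N^{1-\lambda}\le|\xi|\le N^{1+\lambda}.
\]
\end{lem}

\begin{proof}
Let
\[
Q(w)=\sum_{j=0}^{m-1}\binom{2m-1}{j}w^j(1-w)^{2m-1-j}.
\]
If $|1-w|\le1$, then $|Q(w)|\le(8|1-w|)^m$. The same sum taken over $0\le j\le2m-1$ equals $1$. Hence $Q(w)=1+\sum_{j=m}^{2m-1}c_jw^j$ with $\sum|c_j|\le3^{2m-1}$.

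Take $m=\lceil(\mu/5)\log N\rceil$, $h=\mu/m$ and $q(\xi)=Q((i\xi/N)^h)$. Then $h_j=jh$ and $d_j=c_jN^{-jh}$, so $\sum|d_j|\le9^mN^{-\mu}\le9N^{-\mu/2}$. Let $\lambda=e^{-10/\mu}/160$. For large $N$ and $\xi$ in the stated range,
\[
|h\log(i\xi/N)|\le\frac5{\log N}\Bigl(\lambda\log N+\frac\pi2\Bigr)\le10\lambda .
\]
Thus $|1-(i\xi/N)^h|\le20\lambda$ and $|q(\xi)|\le(160\lambda)^m\le N^{-2}$.
\end{proof}

\begin{lem}\label{lem:transfer}
Fix $N_1,\dots,N_k$, a bounded family $\mathcal{B}\subset C_c^\infty(\Omega_k)$, and $\varepsilon>0$. If $N_{k+1}$ is large enough, there is a bounded family $\{\widetilde G:G\in\mathcal{B}\}\subset C_c^\infty(\Omega_{k+1})$ such that
\[
|\widetilde G|\le|G|+\varepsilon,\qquad|\Lambda_{k+1}(\widetilde G,y)-\Lambda_k(G,y)|\le\varepsilon\|y\|_1\quad(y\in X).
\]
\end{lem}

\begin{proof}
For $H\in C_c^\infty((-1,1)\times(0,1))$ define
\[
\mathcal{E}H(\xi)=\iint(i\xi)^se^{i\xi t}H(t,s)\,dt\,ds .
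\]
We first note that
\begin{equation}\label{eq:Fourier}
\Bigl|\iint D^sy(t)H(t,s)\,ds\,dt\Bigr|\le\|\mathcal{E}H\|_{L_1(\R)}\|y\|_1 .
\end{equation}
To see this, extend $y$ beyond $t=1$ to a compactly supported Lipschitz function, increasing its $L_1$ norm arbitrarily little. This does not change $D^sy(t)$ for $t\le1$. The Fourier transform of $D^sy$ is $(i\xi)^s\hat y(\xi)$, so the integral equals $(2\pi)^{-1}\int\hat y\,\mathcal{E}H\,d\xi$, and \eqref{eq:Fourier} follows.

Write $N=N_{k+1}$. All constants below are independent of $N$ and of $G\in\mathcal{B}$. Choose $\varrho\in C_c^\infty(-\sigma_{k+1},\sigma_{k+1})$ with $0\le\varrho\le\rho_{k+1}$, and expand
\[
\varrho(z-\delta_{k+1}\cos2\pi x)=\sum_{\nu\in\mathbb{Z}}\varrho_\nu(z)e^{2\pi i\nu x}.
\]
If $\varrho$ is uniformly close to $\rho_{k+1}$, then $\varrho_0$ is uniformly close to $\rho_k$, by \eqref{eq:rho}. Also, $\rho_k(s-\alpha_k(t))$ has a positive lower bound on the supports of the members of $\mathcal{B}$. We can therefore fix $\varrho$ so that
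\[
G_1(t,s)=G(t,s)\,\frac{\rho_k(s-\alpha_k(t))}{\varrho_0(s-\alpha_k(t))}
\]
is smooth and satisfies $|G_1|\le|G|+\varepsilon/2$. Put
\[
H(t,s)=G_1(t,s)\varrho(s-\alpha_{k+1}(t))=\sum_\nu H_\nu(t,s)e^{2\pi i\nu Nt},
\]
where $H_\nu(t,s)=G_1(t,s)\varrho_\nu(s-\alpha_k(t))$. In particular, $H_0=G\rho_k(s-\alpha_k(t))$.

The functions $H_\nu$ do not depend on $N$, and each of their derivatives decays faster than any power of $|\nu|$. Let $M_\nu(\xi)=|\nu|(1+|\xi+2\pi\nu N|)$. Integration by parts in $t$ gives, for every $L$,
\begin{equation}\label{eq:decay}
|\mathcal{E}H_0(\xi)|\le\frac{C_L}{(1+|\xi|)^L},\qquad
|\mathcal{E}(H-H_0)(\xi)|\le C_L(1+|\xi|)\sum_{\nu\ne0}M_\nu(\xi)^{-L}.
\end{equation}
For $\nu\neq0$ we have $1+|\xi|\le8NM_\nu(\xi)$. The sum $\sum_{\nu\ne0}\int M_\nu^{-2}\,d\xi$ is finite and independent of $N$. Hence $\|\mathcal{E}(H-H_0)\|_{L_1(\R)}\le CN$.

Fix $\mu\in(0,1/2)$ such that $K=\supp\varrho+[0,2\mu]$ lies in $(-\sigma_{k+1},\sigma_{k+1})$, and take $q$ from Lemma~\ref{lem:filter}. Define
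\[
\widetilde H(t,s)=H(t,s)+\sum_jd_jH(t,s-h_j),\qquad
\widetilde G(t,s)=\frac{\widetilde H(t,s)}{\rho_{k+1}(s-\alpha_{k+1}(t))}.
\]
On the support of $\widetilde H$ we have $s-\alpha_{k+1}(t)\in K$, and $\min_K\rho_{k+1}>0$. So, for each fixed $N$, the functions $\widetilde G$ form a bounded family in $C_c^\infty(\Omega_{k+1})$. Moreover, $|\widetilde G|\le|G_1|+CN^{-\mu/2}$, which gives the first assertion for large $N$.

Since $\mathcal{E}\widetilde H=q\,\mathcal{E}H$, we have
\[
\mathcal{E}(\widetilde H-H_0)=(q-1)\,\mathcal{E}H_0+q\,\mathcal{E}(H-H_0).
\]
By \eqref{eq:Fourier}, it remains to show that this tends to zero in $L_1(\R)$. We have $|q(\xi)-1|\le9N^{-\mu/2}(1+|\xi|)$, so the first term has norm $O(N^{-\mu/2})$. The integral of the modulus of the second term over $N^{1-\lambda}\le|\xi|\le N^{1+\lambda}$ is $O(N^{-1})$.

Outside this range, $M_\nu(\xi)\ge N^\lambda/(4\pi)$ for every $\nu\ne0$. This is clear if $|\nu|\ge N^\lambda/(4\pi)$. Otherwise $2\pi N\le|2\pi\nu N|\le N^{1+\lambda}/2$, so $|\xi+2\pi\nu N|\ge N/2$. Using \eqref{eq:decay} and $|q(\xi)|\le10(1+|\xi|)$, we bound the remaining integral by $C_LN^{2-\lambda(L-4)}$. This tends to zero when $L$ is large.
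\end{proof}

The next two lemmas express the high and low frequency parts of $y$ through the functionals $\Lambda_k$. In the first, it is essential that $n_k$ is chosen before $N_{k+1}$. We write $p'$ for the exponent conjugate to $p$.

\begin{lem}\label{lem:high}
Fix $N_1,\dots,N_k$ and $\varepsilon>0$. Every sufficiently large integer $n_k$ has the following property. For any $N_{k+1}$ and any $n_{k+1}>n_k$ there is a bounded family $\mathcal{G}_{k+1}\subset C_c^\infty(\Omega_{k+1})$ such that, whenever $1\le p\le\infty$, $\|g\|_{p'}\le1$, and $r$ is measurable with $0\le r\le\alpha_k+\sigma_k/2$, some $G\in\mathcal{G}_{k+1}$ satisfies
\begin{gather*}
\Bigl|\int_0^1g\,D^r(P_{n_{k+1}}-P_{n_k})y\,dt-\Lambda_{k+1}(G,y)\Bigr|\le\varepsilon\|y\|_1\quad(y\in X),\\
\bigl\|\sup\nolimits_s|G(\cdot,s)|\bigr\|_{p'}\le\varepsilon .
\end{gather*}
\end{lem}

\begin{proof}
Write $\sigma=\sigma_k$. Choose $\theta\in C_c^\infty(6\sigma/10,7\sigma/10)$ with $\theta\ge0$ and $\int\theta=1$. Choose $\eta\in(0,1/4)$ such that $|\alpha_k(t)-\alpha_k(\tau)|\le\sigma/20$ when $t,\tau\in[-1,1]$ and $|t-\tau|\le2\eta$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\eta/2]$ and to $0$ on $[\eta,\infty)$. Constants below depend on these choices, but not on $n_k,n_{k+1},N_{k+1},g,r,p$.

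Let $n_k\ge1/\eta$ and $\psi=\kappa_{n_{k+1}}-\kappa_{n_k}$. Then $\int\psi=0$, $\int|\psi|\le2$, and $\supp\psi\subset[1/(2n_{k+1}),1/n_k]$. For $t\in[0,1]$,
\[
D^r(\psi*y)(t)=\int\theta(s-\alpha_k(t))\,\bigl(\psi*\phi_{s-r(t)}*D^sy\bigr)(t)\,ds ,
\]
and $\gamma=s-r(t)$ lies in $[\sigma/10,1]$ on the domain of integration. Split $\phi_\gamma=\zeta\phi_\gamma+f_\gamma$.

The function $f_\gamma$ is smooth and vanishes on $(-\infty,\eta/2]$, so $f_\gamma*D^sy=(I^{1-s}f_\gamma')*y$. The derivative of $I^{1-s}f_\gamma'$ is $I^{1-s}f_\gamma''$, which is bounded on $(-\infty,1]$ uniformly in $s$ and $\gamma$. Since $\psi$ has mean zero, $|\psi*f_\gamma*D^sy|\le C\|y\|_1/n_k$. As $\|g\|_1\le1$, the contribution of $f_\gamma$ is at most $\varepsilon\|y\|_1$ for large $n_k$.

The contribution of $\zeta\phi_\gamma$ is $\iint D^sy(\tau)H(\tau,s)\,ds\,d\tau$, where
\[
H(\tau,s)=\int_0^1g(t)\,\theta(s-\alpha_k(t))\,\bigl(\psi*(\zeta\phi_{s-r(t)})\bigr)(t-\tau)\,dt .
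\]
On the support of $H$ we have $-2\eta\le\tau\le1-1/(2n_{k+1})$ and
\[
|s-\alpha_{k+1}(\tau)|\le\tfrac34\sigma+\delta_{k+1}<\sigma_{k+1},
\]
because $\delta_{k+1}\le\sigma/9$. Derivatives in $\tau$ can be put on $\psi$, and every $\gamma$-derivative of $\phi_\gamma$ is bounded in $L_1$ for $\gamma\in[\sigma/10,1]$. Thus, for fixed $n_k,n_{k+1},N_{k+1}$, the functions $G=H/\rho_{k+1}(s-\alpha_{k+1}(\tau))$ form a bounded family in $C_c^\infty(\Omega_{k+1})$. They satisfy the first estimate.

The denominator has a positive lower bound on $\supp H$ that does not involve $N_{k+1}$. Hence
\[
\sup_s|G(\tau,s)|\le C\int_0^1|g(t)|\Phi(t-\tau)\,dt,\qquad\Phi=\sup_{\sigma/10\le\gamma\le1}|\psi*(\zeta\phi_\gamma)|.
\]
For $u>0$ we have $|(\zeta\phi_\gamma)(u)|\le Cu^{\sigma/10-1}$ and $|(\zeta\phi_\gamma)'(u)|\le Cu^{\sigma/10-2}$. Using the first bound for $u\le2h$ and the second for $u>2h$, we find
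\[
\int_\R\Phi\le2\sup_{0<h\le1/n_k}\int_\R\sup_\gamma|(\zeta\phi_\gamma)(u-h)-(\zeta\phi_\gamma)(u)|\,du\le Cn_k^{-\sigma/10}.
\]
Young's inequality gives the second estimate for large $n_k$.
\end{proof}

\begin{lem}\label{lem:low}
For each $n_0$ there is a finite family $\mathcal{G}_0\subset C_c^\infty(\Omega_0)$ such that
\[
\|P_{n_0}y\|_\infty\le\max_{G\in\mathcal{G}_0}|\Lambda_0(G,y)|+\tfrac14\|y\|_1\qquad(y\in X).
\]
\end{lem}

\begin{proof}
As $G$ ranges over $C_c^\infty(\Omega_0)$, so does $H=G\rho_0(s-\alpha_0(t))$. We have $\Lambda_0(G,y)=\int_0^1y\,e_G\,d\tau$, where
\[
e_G(\tau)=-\iint\phi_{1-s}(t-\tau)\,\partial_tH(t,s)\,dt\,ds .
\]
The functions $e_G$ form a linear subspace of $Y=\{f\in C[0,1]:f(1)=0\}$. We claim that it is dense.

Otherwise it is annihilated by a nonzero finite signed measure $\omega$ on $[0,1)$. Let $t_*=\min\supp\omega<1$, and choose an open rectangle $J\times J'\subset\Omega_0$ with $t_*\in J$. Testing with products supported in this rectangle shows that $\phi_{1-s}*\omega$ is almost everywhere constant on $J$ for $s\in J'$. It vanishes to the left of $t_*$, hence on all of $(-\infty,\sup J)$. Convolving with $\phi_s$, we see that the distribution function of $\omega$ vanishes there too. This contradicts $t_*\in\supp\omega$.

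The functions $\kappa_{n_0}(t-\cdot)$, $0\le t\le1$, form a compact subset of $Y$. So each is within $1/4$ of one of finitely many $e_G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $\varepsilon_k=2^{-k-5}$. Choose $n_0$ by Lemma~\ref{lem:high} with $k=0$ and $\varepsilon=\varepsilon_0$, and let $\mathcal{B}_0=\mathcal{G}_0$ be given by Lemma~\ref{lem:low}. Suppose that $N_1,\dots,N_k$, $n_k$ and a bounded family $\mathcal{B}_k\subset C_c^\infty(\Omega_k)$ have been chosen. Proceed in this order.
\begin{enumerate}
\item Take any $N_{k+1}\ge4N_k$ (with $N_0=1$) that is large enough for Lemma~\ref{lem:transfer} to apply to $\mathcal{B}_k$ and $\varepsilon_k$.
\item Choose $n_{k+1}>n_k$ by Lemma~\ref{lem:high} with index $k+1$ and $\varepsilon=\varepsilon_{k+1}$.
\item The family $\mathcal{G}_{k+1}$ is now determined. Put $\mathcal{B}_{k+1}=\mathcal{G}_{k+1}\cup\{\widetilde G:G\in\mathcal{B}_k\}$.
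\end{enumerate}

Let $G\in\mathcal{B}_k$ and $y\in X$. Repeated use of Lemma~\ref{lem:transfer} gives, for every $l>k$,
\[
|\Lambda_k(G,y)|\le\iint|D^sy(t)|\bigl(|G(t,s)|+2\varepsilon_k\bigr)\rho_l(s-\alpha_l(t))\,ds\,dt+2\varepsilon_k\|y\|_1,
\]
where $t$ runs over $[0,1]$. The probability density $\rho_l(\cdot-\alpha_l(t))$ is supported within $2\sigma_l$ of $\alpha(t)$. The rest of the integrand is bounded, continuous and independent of $l$. Letting $l\to\infty$, we get
\begin{equation}\label{eq:limit}
|\Lambda_k(G,y)|\le\int_0^1|D^\alpha y(t)|\bigl(|G(t,\alpha(t))|+2\varepsilon_k\bigr)dt+2\varepsilon_k\|y\|_1 .
\end{equation}
Apply this with index $k+1$ to the functions supplied by Lemma~\ref{lem:high}. H\"older's inequality and duality yield
\begin{equation}\label{eq:band}
\|D^r(P_{n_{k+1}}-P_{n_k})y\|_p\le2\varepsilon_k\bigl(\|D^\alpha y\|_p+\|y\|_1\bigr)
\end{equation}
for $1\le p\le\infty$ and every measurable $r$ with $0\le r\le\alpha_k+\sigma_k/2$. These estimates can be summed, since $D^rP_ny\to D^ry$ pointwise.

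Lemma~\ref{lem:low} and \eqref{eq:limit} give $\|P_{n_0}y\|_\infty\le C\|D^\alpha y\|_1+\frac5{16}\|y\|_1$. Add the estimates \eqref{eq:band} with $r=0$ and $p=1$. Since $\sum_k2\varepsilon_k=1/8$, the terms with $\|y\|_1$ can be absorbed, and
\begin{equation}\label{eq:Poincare}
\|y\|_1\le C\|D^\alpha y\|_1 .
\end{equation}
Now \eqref{eq:coercive} follows from \eqref{eq:smooth}, \eqref{eq:Poincare} and \eqref{eq:band} with $r=s_*$. We also have $\|y-P_{n_j}y\|_1\le C2^{-j}\|D^\alpha y\|_1$. Together with \eqref{eq:Poincare} and compactness of $P_{n_j}$, this proves (R1).

To prove (R2), let
\[
K_j=\{t\in[0,1]:\alpha(t)\le\alpha_k(t)+\sigma_k/2\text{ for all }k\ge j\}.
\]
Because $N_{i+1}\ge4N_i$, a product of four of the cosines in \eqref{eq:alpha} has integral zero unless its indices split into two equal pairs. Hence
\[
\|\alpha-\alpha_k\|_4^4\le3\Bigl(\sum_{i>k}\delta_i^2\Bigr)^2\le3(\delta_{k+1}\sigma_k)^2=\frac{3\sigma_k^4}{(k+9)^2}.
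\]
By Chebyshev's inequality, $|[0,1]\setminus K_j|\le48\sum_{k\ge j}(k+9)^{-2}\to0$. Summing \eqref{eq:band} over $k\ge j$ with $r=\min(\alpha,\alpha_k+\sigma_k/2)$ gives
\begin{equation}\label{eq:good}
\|D^\alpha y-D^\alpha P_{n_j}y\|_{L_1(K_j)}\le C2^{-j}\|D^\alpha y\|_1 .
\end{equation}
Suppose that $y_n\to0$ in $L_1$ and $\|D^\alpha y_n\|_1\le M$. By \eqref{eq:smooth} and \eqref{eq:good}, for every $\varepsilon>0$,
\[
\limsup_{n\to\infty}\bigl|\{|D^\alpha y_n|>\varepsilon\}\bigr|\le|[0,1]\setminus K_j|+CM2^{-j}/\varepsilon .
\]
Letting $j\to\infty$ proves (R2).
\end{proof}

\subsection{Orders that are not rigid}\label{sub:not}

The first obstruction is regularity. The usual hypothesis in the theory of variable smoothness \cite{DHR} already excludes rigidity.

\begin{thm}\label{thm:log}
An order satisfying $|\alpha(t)-\alpha(\tau)|\le L/\log(e+1/|t-\tau|)$ for some $L$ and all $t\ne\tau$ is not rigid.
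\end{thm}

\begin{proof}
The values of $\alpha$ lie in a compact interval $\Sigma\subset(0,1)$. From $N\le(e+1/r)(1+Nr)$ we get the standard estimate (cf.\ \cite{DHR})
\[
N^{|\alpha(t)-\alpha(\tau)|}\le e^L(1+N|t-\tau|)\qquad(N\ge1).
\]
Take a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi\,dx=\int x\chi\,dx=0$. Define $D^s\chi=\phi_{1-s}*\chi'$ on all of $\R$. Taylor expansion of the kernel gives $|D^s\chi(x)|\le C(1+|x|)^{-3}$ for $s\in\Sigma$. By Lemma~\ref{lem:max} and continuity, there are $c>0$ and an interval $J\subset(0,1)$ about a maximum point of $\chi$ such that $D^s\chi\ge c$ on $J$ for all $s\in\Sigma$.

For an integer $M\ge2$ and a multiple $N$ of $M$, let
\[
y_N(t)=\sum_{0\le i<N/M}N^{-\alpha(Mi/N)}\chi(Nt-Mi).
\]
Then $y_N\to0$ uniformly. The $i$th term of $D^\alpha y_N(t)$ is bounded by $C(1+|Nt-Mi|)^{-2}$, so $D^\alpha y_N$ is uniformly bounded. If $Nt-Mi\in J$, the $i$th term is at least $ce^{-L}/2$, and the others sum to $O(M^{-2})$. For large fixed $M$ we thus have $D^\alpha y_N\ge ce^{-L}/4$ on a set of measure $|J|/M$. So (R2) fails.
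\end{proof}

The second obstruction involves only the values of the order. It shows that the increasing sequence in Theorem~\ref{thm:count} is indispensable.

\begin{thm}\label{thm:sets}
For a nonempty set $S\subset(0,1)$, the following are equivalent.
\begin{itemize}
\item[(a)] $S$ contains no infinite strictly increasing sequence.
\item[(b)] For every order $\alpha$ with values in $S$, if $g\in L_1$ and $\int_0^1g\,D^\alpha y\,dt=0$ for all $y\in X$, then $g=0$.
\item[(c)] For every order $\alpha$ with values in $S$, the infimum of \eqref{eq:Bolza} over $C^1$ functions is zero.
\item[(d)] No order with values in $S$ is rigid.
\end{itemize}
\end{thm}

We first construct weak solution operators by transfinite induction. Assume (a), let $\alpha$ take values in $S$, and put $b=1-\alpha$. The closure $W$ of $1-S$ in $(0,1)$ contains no infinite strictly decreasing sequence, so it is well ordered. Let $s_0=\min W$ and $c_0=1/\Gamma(s_0)\in(0,1]$. For $s\in W\cup\{1\}$, let $Z_s$ be the weak$^*$ closure in $L_\infty\times L_\infty$ of the linear space
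\[
\bigl\{(I^sf,I^{\min(b,s)}f):f\in C[0,1]\bigr\}.
\]
In particular, $Z_1$ is the weak$^*$ closure of $\{(y,D^\alpha y):y\in X\}$. If $(w,h)\in Z_s$, then
\begin{equation}\label{eq:Z1}
w=h\quad\text{almost everywhere on }\{b\ge s\},
\end{equation}
and, for $s'>s$ in $W\cup\{1\}$,
\begin{equation}\label{eq:Z2}
\bigl(I^{s'-s}w,\ \one_{\{b\le s\}}h+\one_{\{b>s\}}I^{\min(b,s')-s}w\bigr)\in Z_{s'}.
\end{equation}
Both statements hold for the generating pairs. Since $W$ is well ordered, $\min(b,s')-s$ has a positive lower bound on $\{b>s\}$. The kernels in \eqref{eq:Z2} are therefore dominated by an integrable function of $t-\tau$. So the map in \eqref{eq:Z2} is bounded on every $L_p\times L_p$ and is weak$^*$ continuous, and both statements pass to the closure.

\begin{lem}\label{lem:R}
For each $s\in W$ there is a linear operator $R_s$ on $L_\infty$, of norm at most $1/c_0$, such that $(R_sh,h)\in Z_s$ for every $h\in L_\infty$.
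\end{lem}

\begin{proof}
Call a pair $(w,h)$ \emph{$s$-good} if the following holds for every $c\in(s,1]$: when $z=I^{c-s}w$ has a positive maximum, some maximum point $t_0$ satisfies $h^*(t_0)\ge c_0z(t_0)$. We need two properties of this notion.

First, if $(w,h)$ and $(-w,-h)$ are $s$-good, then $|I^{c-s}w|\le\|h\|_\infty/c_0$. Letting $c\downarrow s$ gives
\begin{equation}\label{eq:bound}
\|w\|_\infty\le\|h\|_\infty/c_0 .
\end{equation}
Second, fix a free ultrafilter on $\mathbb{N}$, and take all limits in this proof along it. Suppose that $s_n\le s$, $s_n\to s$, the pairs $(w_n,h)$ are $s_n$-good, and $w_n$ is bounded with weak$^*$ limit $w$. Then $(w,h)$ is $s$-good. Indeed, $I^{c-s_n}w_n\to I^{c-s}w$ uniformly, maximum points converge to a maximum point, and $h^*$ is upper semicontinuous.

We construct $R_s$ by induction so that $(R_sh,h)$ lies in $Z_s$ and is $s$-good for every $h$. The norm bound then follows from \eqref{eq:bound}.

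\emph{First element.} Let $R_{s_0}$ be the identity. The space $I^{s_0}C[0,1]$ contains $X$, so $(h,h)\in Z_{s_0}$ for all $h$. The pair is good by Lemma~\ref{lem:max}, since $1/\Gamma(1-\gamma)\ge c_0$ for $0<\gamma\le1-s_0$.

\emph{Successor step.} Let $s'$ be the successor of $s$ in $W$. Put $\gamma=s'-s$ and $E=\{b>s\}=\{b\ge s'\}$. For $h\in L_\infty$ and $n\ge1$, consider the system
\begin{equation}\label{eq:penalty}
w_n=R_sh_n,\qquad h_n=h+n\one_E(h-u_n),\qquad u_n=I^\gamma w_n .
\end{equation}
We claim that $(u_n,h)$ is $s'$-good for any solution. Let $c\in(s',1]$, and suppose that $z=I^{c-s'}u_n=I^{c-s}w_n$ has a positive maximum. By induction, $h_n^*(t_0)\ge c_0z(t_0)$ at some maximum point $t_0$. Since $u_n$ is continuous, Lemma~\ref{lem:max} gives $u_n(t_0)\ge c_0z(t_0)$. Finally,
\[
h=\frac{h_n+n\one_Eu_n}{1+n\one_E}\ge\min(h_n,u_n).
\]
Hence $h^*(t_0)\ge c_0z(t_0)$, as claimed.

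The same applies to $(-u_n,-h)$, so $\|u_n\|_\infty\le\|h\|_\infty/c_0$. In particular, $h=0$ forces $w_n=0$. The operator $R_s\one_EI^\gamma$ is compact on $L_\infty$. By the Fredholm alternative, \eqref{eq:penalty} has a unique solution, which is linear in $h$. Define $R_{s'}h$ as the weak$^*$ limit of $u_n$. Then $(R_{s'}h,h)$ is $s'$-good.

By \eqref{eq:penalty}, the sequence $w_n/n$ is bounded, and $I^\gamma(w_n/n)=u_n/n\to0$. As $I^\gamma$ is injective, $w_n/n\to0$ weakly$^*$. By \eqref{eq:Z1}, on $E$ we have $w_n=h_n$, that is, $u_n=h+(h-w_n)/n$. Thus $\one_Eu_n\to\one_Eh$ weakly$^*$. By \eqref{eq:Z2}, $(u_n,\one_{E^c}h+\one_Eu_n)\in Z_{s'}$. In the limit, $(R_{s'}h,h)\in Z_{s'}$.

\emph{Limit step.} Suppose that $s>s_0$ has no immediate predecessor in $W$. Since $W$ is closed in $(0,1)$, there are $s_n\in W$ increasing strictly to $s$. Put $w_n=R_{s_n}h$, and let $w=R_sh$ be the weak$^*$ limit of $w_n$. Then $(w,h)$ is $s$-good, and $w=h$ on $\{b\ge s\}$ by \eqref{eq:Z1}.

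The functions $u_n=I^{s-s_n}w_n$ also tend to $w$ weakly$^*$, because $I_-^{s-s_n}$ tends strongly to the identity on $L_1$. By \eqref{eq:Z2}, there are uniformly bounded $h_n$ with $(u_n,h_n)\in Z_s$, $h_n=h$ on $\{b\le s_n\}$, and $h_n=u_n$ on $\{b\ge s\}$. The measure of $\{s_n<b<s\}$ tends to zero. Hence $h_n\to h$ weakly$^*$, and $(w,h)\in Z_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Assume (a). For $s\in W$ and $h\in L_\infty$ put
\[
T_sh=I^{1-s}R_sh,\qquad h_s=\one_{\{b\le s\}}h+\one_{\{b>s\}}I^{b-s}R_sh .
\]
Then $(T_sh,h_s)\in Z_1$ by \eqref{eq:Z2}, and $\|h_s\|_\infty\le2\|h\|_\infty/c_0$. Since $b$ takes values in $W$, we can choose $s\in W$ with $|\{b>s\}|$ arbitrarily small. If $g$ is as in (b), then $\int gh_s=0$ for every $s\in W$. So $\int gh=0$ for every $h\in L_\infty$, which proves (b).

For (c), fix $\varepsilon\in(0,1)$ and $s\in W$ with $|\{b>s\}|<\varepsilon$. The operator $T_s:L_\infty\to C[0,1]$ is compact. Given a set $B$ of positive measure, take a Rademacher sequence $r_i$ on $B$, extended by zero. There are $i\ne j$ for which $\|T_s(r_i-r_j)\|_\infty$ is as small as we wish. The function $(r_i-r_j)/2$ equals $\pm1$ on half of $B$ and vanishes elsewhere. Start with $B=[0,1]$, repeat finitely many times on the remaining half, and add the resulting functions. This gives $h$ with values in $\{0,\pm1\}$ such that $|\{h=0\}|<\varepsilon$ and $\|T_sh\|_\infty<\varepsilon$.

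Choose a finite $p\ge4$ with $p(1-s)>1$. By the Hahn--Banach theorem, $(R_sh,h)$ is a limit in $L_p\times L_p$ of pairs $(I^sf_j,I^{\min(b,s)}f_j)$. The functions $y_j=I^1f_j\in X$ then satisfy $y_j\to T_sh$ uniformly and $D^\alpha y_j\to h_s$ in $L_4$. The functions $z_j(t)=y_j(t)-ty_j(1)$ vanish at both endpoints. Since $|h_s|=1$ outside a set of measure $2\varepsilon$, we get $\limsup\mathcal{J}_B[z_j]\le C\varepsilon$, where $C$ depends only on $c_0$. This proves (c).

Next suppose that some order $\alpha$ with values in $S$ is rigid. Every bounded sequence in $D^\alpha X\subset L_1$ has a subsequence converging in measure, and so does every bounded sequence in its closure. The sequence $\sin2\pi nt$ has no such subsequence. Hence $D^\alpha X$ is not dense in $L_1$, and (b) fails for some $g\in L_\infty$. If $\mathcal{J}_B[y_n]\to0$, then $y_n\to0$ in $L_1$, $D^\alpha y_n$ is bounded in $L_1$, and $|D^\alpha y_n|\to1$ in measure. This contradicts (R2), so (c) fails too. Thus each of (b) and (c) implies (d). Finally, (d) implies (a) by Theorem~\ref{thm:count}.
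\end{proof}

\subsection{The fundamental variational problem without convexity}\label{sub:var}

We now turn to problem \eqref{eq:J} for functions with values in $\R^d$. The operators act on each component. Let $\mathcal{A}$ be the set of $y\in C^1([0,1];\R^d)$ with $y(0)=x_0$ and $y(1)=x_1$. As in the classical theory, minimizers are sought in a completion of this set.

\begin{defn}[Energy closure]
Let $\alpha$ be rigid and $1<p<\infty$. A function $y$ belongs to $\mathcal{A}_p$ if there are $y_n\in\mathcal{A}$ such that $y_n\to y$ in $L_1$ and $D^\alpha y_n$ converges in $L_p$. The latter limit is denoted by $D^\alpha y$.
\end{defn}

By (R2), $D^\alpha y$ does not depend on the approximating sequence, and it has its usual meaning on $\mathcal{A}$. For the orders of Theorem~\ref{thm:cont} one can say more. Estimate \eqref{eq:good} passes to the closure, so $D^\alpha y=\lim_jD^\alpha P_{n_j}(y-x_0)$ almost everywhere. By \eqref{eq:coercive}, $y_n\to y$ in $L_p$. If $ps_*>1$, the convergence is uniform, so members of $\mathcal{A}_p$ are continuous and satisfy both boundary conditions in the ordinary sense. Otherwise the boundary conditions are understood through the approximating sequence.

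\begin{thm}\label{thm:exist}
Let $\alpha$ be rigid, $1<p<\infty$ and $\inf\beta>0$. Let $F:[0,1]\times(\R^d)^3\to\R\cup\{+\infty\}$ be Borel measurable and lower semicontinuous in its last three arguments. Suppose that
\[
F(t,y,v,w)\ge c|v|^p-C
\]
with $c>0$, and that $\mathcal{J}$ is finite somewhere on $\mathcal{A}_p$. Then $\mathcal{J}$ attains its minimum on $\mathcal{A}_p$. Every minimizing sequence has a subsequence for which $y_n\to y$ in $L_1$ and $D^\alpha y_n\to D^\alpha y$ in $L_p$, where $y$ is a minimizer.
\end{thm}

\begin{proof}
We may assume that $C=0$. Let $y_n$ be a minimizing sequence. Then $D^\alpha y_n$ is bounded in $L_p$. Choose $z_n\in\mathcal{A}$ with $\|z_n-y_n\|_1+\|D^\alpha z_n-D^\alpha y_n\|_p<1/n$, and apply rigidity to the components of $z_n-x_0$. Along a subsequence, $z_n\to y$ in $L_1$ and $D^\alpha z_n\to v$ in measure. Since $p>1$, the latter convergence also holds weakly in $L_p$. The set $\mathcal{A}$ is convex, so Mazur's lemma gives $y\in\mathcal{A}_p$ and $v=D^\alpha y$.

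By Theorem~\ref{thm:OMT}, $I^\beta y_n\to I^\beta y$ in $L_1$. After passing to a further subsequence,
\[
(y_n,D^\alpha y_n,I^\beta y_n)\longrightarrow(y,D^\alpha y,I^\beta y)\quad\text{almost everywhere}.
\]
Let $f_n$ and $f$ be the integrands of $\mathcal{J}[y_n]$ and $\mathcal{J}[y]$. Then $0\le f\le\liminf f_n$, and Fatou's lemma shows that $y$ is a minimizer. Dominated convergence gives $(f-f_n)^+\to0$ in $L_1$. Since $\int f_n\to\int f$, it follows that $f_n\to f$ in $L_1$. The functions $|D^\alpha y_n|^p\le f_n/c$ are therefore uniformly integrable for large $n$, and Vitali's theorem gives convergence in $L_p$.
\end{proof}

As a consequence, the Euler--Lagrange equation of \cite{OMT} has solutions for nonconvex Lagrangians.

\begin{cor}
In Theorem~\ref{thm:exist}, let $\alpha$ be an order from Theorem~\ref{thm:cont}. Suppose also that $F$ is $C^1$ in $(y,v,w)$, and that $F$ and these first derivatives are bounded in modulus by $C(1+|y|^p+|v|^p+|w|^p)$. Then, along any minimizer, $I_-^{1-\alpha}\partial_3F$ has an absolutely continuous representative and
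\[
\partial_2F+D_-^\alpha\partial_3F+I_-^\beta\partial_4F=0\quad\text{almost everywhere}.
\]
\end{cor}

\begin{proof}
The kernels of $I^\beta$ and $I^{1-\alpha}$ are dominated by an integrable function of $t-\tau$. Hence $y$, $D^\alpha y$ and $I^\beta y$ belong to $L_p$, and the partial derivatives of $F$ are integrable along $y$. For $\eta\in C_c^\infty((0,1);\R^d)$ we may differentiate $\mathcal{J}[y+\varepsilon\eta]$ under the integral sign. Fubini's theorem turns the vanishing of this derivative into
\[
\int_0^1\Bigl(\bigl(\partial_2F+I_-^\beta\partial_4F\bigr)\cdot\eta+\bigl(I_-^{1-\alpha}\partial_3F\bigr)\cdot\eta'\Bigr)dt=0 .
\]
The du Bois-Reymond lemma completes the proof.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

In both examples $\alpha$ is an order given by Theorem~\ref{thm:cont} with $\alpha_0=1/2$ and an arbitrarily small $\sigma_0<1/4$.

\begin{ex}
The Lagrangian of \eqref{eq:Bolza} satisfies the hypotheses of Theorem~\ref{thm:exist} with $p=4$, and $4s_*>1$. So $\mathcal{J}_B$ has a continuous minimizer $y\in\mathcal{A}_4$ with $y(0)=y(1)=0$. The minimum is positive, because $y=0$ implies $D^\alpha y=0$. It equals the infimum over $C^1$ functions, since $\mathcal{J}_B$ is continuous along the sequences defining $\mathcal{A}_4$. In contrast, Theorem~\ref{thm:sets} shows that the infimum is zero for the constant order $1/2$ and for every order with finitely many values, however close to $\alpha$.

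The minimizer violates the Weierstrass condition. For this Lagrangian, that condition says that the tangent to $(v^2-1)^2$ at $v=D^\alpha y(t)$ lies below the graph, which means $|v|\ge1$. Differentiating $\mathcal{J}_B[\lambda y]$ at $\lambda=1$ gives
\[
\int_0^1\bigl(4v^2(v^2-1)+2y^2\bigr)dt=0 .
\]
If $|v|\ge1$ almost everywhere, then $y=0$ and hence $v=0$, a contradiction. So the condition fails on a set of positive measure.
\end{ex}

\begin{ex}
In \cite[Example 1]{OMT} the Lagrangian depends on $y$ only through an integral $I^by$ with $b=b(t)$. The Euler--Lagrange equation then has the form $I_-^bg=0$, and an extremal is found there by solving $g=0$. One may ask whether this procedure finds all extremals. If $\inf b>0$ and $g\in L_1$, Fubini's theorem gives
\[
\int_0^1g\,D^{1-b}y\,dt=\int_0^1y'\,I_-^bg\,dt\qquad(y\in X).
\]
By Theorem~\ref{thm:sets}, the equations $I_-^bg=0$ and $g=0$ are therefore equivalent in $L_1$ whenever $b$ is measurable and its values form a well-ordered subset of $(0,1)$.

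They are not equivalent for the continuous order $b=1-\alpha$. The proof of Theorem~\ref{thm:sets} provides a nonzero $g\in L_\infty$ with $I_-^bg=0$. For this $g$ and every $y\in C^1[0,1]$,
\[
\int_0^1(I^by-g)^2\,dt=\|I^by\|_2^2+\|g\|_2^2 .
\]
Thus $y=0$ minimizes the left side under zero boundary conditions. It solves the Euler--Lagrange equation $I_-^b(I^by-g)=0$, although $I^by\ne g$.
\end{ex}

\end{document}
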